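# Model-based Learners That Pay Only for a Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-time guarantees for Markov Decision Processes (MDPs) usually charge the agent for every state it could reach, although methods such as real-time dynamic programming (RTDP) were designed to ignore most states. We show that the cost of exploration is governed by *certificates*: sets of state-action pairs whose dynamics, together with a heuristic, prove an upper bound on the value of the start state. Suppose a certificate with $N$ pairs remains valid when the heuristic is raised by a margin $\lambda$. Then a learner that performs one backup per step has regret $\tilde O(\sqrt{NT}/\lambda)$ in $T$ trials, plus a lower-order term, whatever the numbers of states and actions. For learners that generalize through a finite model class $\mathcal F$, we introduce a fractional version of $N$, the *width* $\kappa$, and prove regret $\tilde O(\sqrt{\kappa T\ln|\mathcal F|}/\lambda)$. Width can be exponentially smaller than both $N$ and coverability. Both rates depend only logarithmically on the horizon and have matching minimax lower bounds. Finally, width is necessary on *every* MDP: each one belongs to a small class for which any correct estimator of the optimal value needs $\Omega(\kappa)$ samples on that MDP, with $\kappa$ taken at margin zero.

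## 1 Introduction

This paper asks how much of an unknown MDP an agent has to learn in order to act well. The standard answer is all of it. The bounds for $E^3$ (Kearns & Singh, 2002), $R_{\max}$ (Brafman & Tennenholtz, 2002) and their minimax-optimal successors grow with the number of state-action pairs, so they say little about very large problems.

Strehl, Li and Littman (2006) removed one obstacle to large problems. They showed that a model-based learner can replace planning by a single RTDP backup per step and keep its guarantee. That guarantee still counts every state, whereas the attraction of RTDP is that it can succeed while visiting few of them (Barto et al., 1995).

We start from a device in their proof, the *known state-action MDP*. It has the true dynamics on a set $K$ of pairs and pays an optimistic value when the agent leaves $K$. They take $K$ to be what the learner currently knows. We take it to be the best set that could be chosen with full knowledge of the environment, and show that optimistic learners compete with this set without being told anything about it. There are three main results.

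- An incremental learner attains the minimax rate with the number of state-action pairs replaced by the size of the smallest certificate (Propositions 4 and 9).
- With an arbitrary finite model class, the size can be replaced by the width, again at the minimax rate (Propositions 6 and 9).
- On every MDP, width is also a lower bound (Proposition 8). Up to the margin and to polynomial factors, it determines which MDPs can be explored efficiently no matter which model class describes them.

## 2 Definitions and Notation

An MDP $M$ has finite state and action spaces $S$ and $A$, whose sizes we denote by the same letters, and a start state $s_0$. Let $X=S\times A$. Trying the pair $x\in X$ produces an *outcome* $(r,s')$, drawn from a finitely supported distribution $P_x$ on $[0,1]\times(S\cup\{\bot\})$. The symbol $\bot$ ends the trial, and it has probability at least $1-\gamma$ under every $P_x$. A trial therefore lasts at most $H=1/(1-\gamma)$ steps on average.

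Values are expected total rewards, and every value function is zero at $\bot$. For a function $f$ of the outcome, $P_xf$ and $\mathrm{Var}_xf$ are its mean and variance. We write $r+V$ for the function $(r,s')\mapsto r+V(s')$, so that $Q^*(x)=P_x(r+V^*)$. Policies may depend on the history. The value of $\pi$ from $s_0$ is $v^\pi$, and $v^*=V^*(s_0)$.

A *heuristic* for $M$ is a function $h:X\to[0,1]$ that is consistent:
$$h(x)\ge P_x\big(r+\max_a h(\cdot,a)\big)\quad\text{for all }x.$$
It follows that $Q^*\le h$, so no policy collects expected reward above 1 from any state. A discounted MDP with rewards in $[0,1]$ takes this form if we multiply its rewards by $1-\gamma$ and stop with probability $1-\gamma$ at each step. The uninformed heuristic $h\equiv1$ is then available.

Constants hidden by $O$ are universal. The notation $\tilde O$ also hides logarithms of $H$ and of the quantities displayed, but never of $S$ or $A$.

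## 3 Problem Definition

The learner receives $\gamma$ and can evaluate $h$. It interacts with $M$ in trials, each starting from $s_0$. A *timestep* is one action. If $\pi_k$ describes its behavior in trial $k$, its *regret* after $T$ trials is $\sum_{k\le T}(v^*-v^{\pi_k})$.

We consider two kinds of learner. A *tabular* learner has no further information. A *generalizing* learner also receives a finite class $\mathcal F$ of MDPs that contains $M$. Members of a class share $S$, $A$, $s_0$ and $\gamma$, and $h$ is a heuristic for each of them; candidates that violate this can be discarded in advance. Nothing else is assumed about $\mathcal F$.

Trials are the setting of Barto et al. (1995), while Strehl et al. (2006) allow no restarts. We need restarts because an agent that strays into a huge irrelevant region might otherwise never return.

## 4 Reinforcement-Learning Algorithms

Both of our algorithms are assembled from known parts. The contribution is in what can be proved about them.

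### 4.1 The RTDP-MVP Algorithm

This tabular learner follows RTDP-IE (Strehl et al., 2006), with the bonus of the MVP algorithm (Zhang et al., 2021). It receives the number of trials $T$ and sets $L=\ln(2TH)$. Its action values start at $Q=h$, and $V(s)=\max_aQ(s,a)$.

Suppose $x$ has been tried $n\ge1$ times. Let $\hat P_x$ and $\widehat{\mathrm{Var}}_x$ denote the mean and variance under the empirical distribution of its outcomes. Put $\alpha=80L/n$ and
$$B_xf=\hat P_xf+\max\Big\{\sqrt{\alpha\,\widehat{\mathrm{Var}}_xf},\;2\alpha\Big\}.$$
In state $s$ the learner picks a greedy pair $x=(s,a)$, breaking ties by a fixed rule. If $x$ has been tried before, it performs the single backup
$$Q(x)\leftarrow\min\{Q(x),\,B_x(r+V)\}.\tag{1}$$
It then tries $x$ and records the outcome. It stores information only about states it has encountered.

### 4.2 The OMLE Algorithm

Our generalizing learner is optimistic maximum likelihood estimation (Liu et al., 2022). It receives $\delta\in(0,1)$ and sets $\ell=\ln(2|\mathcal F|/\delta)$. Before trial $k$, it computes for each model the log-likelihood of all outcomes seen so far. A model is *plausible* if its log-likelihood is within $2\ell$ of the largest.

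The learner selects a plausible model $M_k$ whose optimal start value $U_k$ is highest. It follows a deterministic stationary optimal policy $\pi_k$ of $M_k$, greedy with respect to that model's optimal action values, for one trial.

### 4.3 Related Algorithms

Worst-case tabular learning is well understood (Szita & Szepesvári, 2010; Zhang et al., 2024; Zamir et al., 2026), and one-step planning suffices for the optimal leading term (Efroni et al., 2019). These bounds count all pairs. With a known model, Efroni et al. (2020) bound the regret of RTDP by the error of the heuristic summed over all states.

Several analyses discard part of the MDP. Strehl et al. (2009) and Golowich and Moitra (2022) use a heuristic to discard actions, but still count every state. Chen et al. (2024) discard unreachable states, and Křetínský and Meggendorfer (2020) discard states that every policy is unlikely to reach. Closest to our tabular result, Gupta et al. (2022) discard pairs that a one-step lookahead on the heuristic shows to be suboptimal, together with the states behind them. A certificate may refute an action by lookahead of any depth and shape.

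For generalizing learners, the closest condition is coverability (Xie et al., 2023), which measures what all policies together can reach, regardless of reward. Wang et al. (2025) give horizon-free bounds for optimistic maximum likelihood in terms of the eluder dimension of the class. The decision-estimation coefficient (Foster et al., 2021) governs the worst case over a given class. Width is instead a property of one MDP and its heuristic, and it applies to all classes at once.

Our margin plays the role of the "strictly more informed" condition in the optimality theory of A* (Hart et al., 1968; Dechter & Pearl, 1985). In both cases it deals with ties.

### 4.4 Comparison of RTDP-MVP and OMLE

RTDP-MVP never solves a model, but it learns about a pair only by trying it. It must therefore pay for each pair in a certificate. OMLE solves every plausible model, and we make no claim about its computational cost. In return it can learn about pairs it has never tried, and it pays for a rarely visited pair only in proportion to the chance of visiting it.

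## 5 Theoretical Analysis

We first define the two complexity measures and develop a framework common to both algorithms. We then analyze each algorithm and finish with lower bounds.

### 5.1 Measuring the Cost of Exploration

**Definition 1** *For $K\subseteq X$ and $\lambda\ge0$, let $M_K^\lambda$ be the MDP that agrees with $M$ on $K$, and in which each $x\notin K$ pays $h(x)+\lambda$ and ends the trial. For $\eta\ge0$, the set $K$ is a **$(\lambda,\eta)$-certificate** if the optimal start value of $M_K^\lambda$ is at most $v^*+\eta$. The least size of such a set is $N(\lambda,\eta)$.*

The MDP $M_K^0$ is the known state-action MDP of Strehl et al. (2006) with action values $h$. The whole set $X$ is always a certificate.

Write a trial as $s_0,x_0,r_0,s_1,\dots$. Let $\tau_K$ be the first index $i$ with $s_i=\bot$ or $x_i\notin K$. In the second case we say that the trial *escapes*.

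**Definition 2** *The **width** $\kappa(\lambda,\eta)$ is the least total weight $\sum_xw(x)$ of a function $w\ge0$ with the following property. For every deterministic stationary policy $\pi$, there is a random $(\lambda,\eta)$-certificate $K$, independent of the trial, such that*
$$\Pr\nolimits^\pi(x_i=x\text{ for some }i<\tau_K)\le w(x)\quad\text{for all }x.$$

Using a smallest certificate for every policy gives $\kappa\le N$. Using $K=X$ gives
$$\kappa\le C_{\rm cov}:=\sum_x\max_\pi\Pr\nolimits^\pi(x\text{ is tried}).$$
In a layered MDP, $C_{\rm cov}$ is the coverability of Xie et al. (2023) summed over layers. Section 6 shows that $\kappa$ can be exponentially smaller than both $N$ and $C_{\rm cov}$.

### 5.2 General Framework

Let $h_K(s)=\max\{h(s,a):(s,a)\notin K\}$ at states from which escape is possible, and let $h_K(\bot)=0$. Define
$$J_K(\pi)=E^\pi\Big[\sum_{i<\tau_K}r_i+h_K(s_{\tau_K})\Big].$$
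This score credits an escape with the heuristic value, and so it ignores whatever mistakes follow. For a certificate, a good score nevertheless implies good behavior.

**Proposition 1** *Let $K$ be a $(\lambda,\eta)$-certificate with $\lambda>0$. Let $\pi$ be any policy, with escape probability $q$, and let $U\ge v^*$. Then*
$$q\le\frac{U-J_K(\pi)+\eta}{\lambda}\qquad\text{and}\qquad U-v^\pi\le U-J_K(\pi)+q.$$

**Proof:** In $M_K^\lambda$, follow $\pi$, but replace the escaping action by one that attains $h_K$. This earns $J_K(\pi)+\lambda q$, which is at most $v^*+\eta\le U+\eta$. That is the first claim. Rewards are nonnegative and $h_K\le1$, so $v^\pi\ge J_K(\pi)-q$. That is the second. □

The usual analysis bounds escapes by arguing that each one teaches the agent something, which forces it to count all pairs. Here escapes are bounded because a policy that scores well and escapes often would contradict the certificate.

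We also need a standard total-variance bound; compare Lattimore and Hutter (2012) and Zhang et al. (2021). A subscript $i$ denotes conditioning on everything before the $i$th outcome.

**Proposition 2** *Let $Y_i\in[0,1]$ and $c_i\ge0$ be adapted, and let $\tau$ be a stopping time of finite mean. If $Y_i\le c_i+E_iY_{i+1}$ for $i<\tau$, then*
$$E\sum_{i<\tau}\mathrm{Var}_i\,Y_{i+1}\le EY_\tau^2+2E\sum_{i<\tau}c_i.$$

**Proof:** We have $Y_i^2-(E_iY_{i+1})^2\le2c_i$. Hence $\mathrm{Var}_iY_{i+1}\le E_iY_{i+1}^2-Y_i^2+2c_i$, and the sum telescopes in expectation. □

### 5.3 RTDP-MVP Analysis

The following property of the bonus is due to Zhang et al. (2021). We check it for our constants.

**Proposition 3** *If $f\le f'$ and each takes its values in an interval of length 2, then $B_xf\le B_xf'$.*

**Proof:** Let $f_t=f+t(f'-f)$ and $\sigma_t^2=\widehat{\mathrm{Var}}_xf_t$. The map $t\mapsto B_xf_t$ is continuous and piecewise smooth on $[0,1]$. On a piece where the bonus is $2\alpha$, its derivative is $\hat P_x(f'-f)\ge0$. Elsewhere $\sqrt\alpha/\sigma_t\le1/2$, and the derivative is
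$$\hat P_x\big[(f'-f)\big(1+(f_t-\hat P_xf_t)\sqrt\alpha/\sigma_t\big)\big].$$
This is nonnegative because $|f_t-\hat P_xf_t|\le2$. □

**Proposition 4** *Let $\lambda\in(0,1]$, $\eta\ge0$ and $N=\max\{1,N(\lambda,\eta)\}$. Let $b$ be the smaller of $N+1$ and the largest number of next states of a pair, counting $\bot$. The expected regret of RTDP-MVP is at most*
$$O\Big(\frac{L\sqrt{NT}}{\lambda}+\frac{bNL^2}{\lambda^2}\Big)+\frac{4\eta T}{\lambda}.$$

The algorithm does not use $\lambda$, $\eta$, $N$ or $b$, so the bound holds for the best choice of $\lambda$ and $\eta$.

**Proof:** Regret is at most $T$, so we may assume $N\le T$. Fix a smallest certificate $K$, and let $S_K$ be the set of states that have a pair in $K$. Put
$$W(s)=\begin{cases}V(s)&s\in S_K\\ \max_ah(s,a)&s\notin S_K,\end{cases}\qquad
\varphi(s)=\begin{cases}0&s\in S_K\\ \max_ah(s,a)-V^*(s)&s\notin S_K.\end{cases}$$
Then $V\le W$. We can write $r+W=f^*+e$, where $f^*=r+V^*+\varphi$ is a fixed function with values in $[0,2]$, and $e$ equals $V-V^*$ on $S_K$ and zero elsewhere.

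Divide the next states into *cells*: one for each state of $S_K$, and one for all the rest, including $\bot$. The function $e$ is constant on cells, and at most $b$ cells have positive probability under any $P_x$.

*Step 1: a good event.* Consider $n$ independent, identically distributed variables in $[0,R]$, with variance $\sigma^2$ and empirical variance $\hat\sigma^2$. By Bernstein's inequality, the error of their mean is at most $\sqrt{2\sigma^2u/n}+Ru/n$ with probability $1-2\exp(-u)$. It is also at most $\sqrt{2\hat\sigma^2u/n}+3Ru/n$ with probability $1-3\exp(-u)$ (Audibert et al., 2009). We take $u=10L$, so that $\alpha=8u/n$.

Let $\Theta$ be the total number of timesteps. Let $G$ be the event that $\Theta\le(2TH)^3$ and that the following hold for every tried pair $x$, at every sample size it reaches:

1. $B_x(r+V^*)\ge Q^*(x)$.
2. $(\hat P_x-P_x)f^*\le\sqrt{\alpha\mathrm{Var}_xf^*}+\alpha$ and $\widehat{\mathrm{Var}}_xf^*\le2\mathrm{Var}_xf^*+\alpha$.
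3. $|\hat P_x(z)-P_x(z)|\le\sqrt{\alpha P_x(z)}+\alpha$ for every cell $z$.

Item 1 uses the empirical inequality. The others use Bernstein's inequality, applied to $f^*$, to $(f^*-P_xf^*)^2$, and to the indicators of cells.

To avoid a union bound over $X$, number the pairs in the order in which they are first tried. Given the history up to the first try of the $j$th pair, its outcomes are independent draws from its distribution. For each $j$ and $n$, the three items thus fail with probability at most $11T\exp(-u)$. A union bound over $j,n\le(2TH)^3$ and Markov's inequality for $\Theta$ give $\Pr(G^c)\le(TH)^{-2}$. Since $E\Theta^2\le2(TH)^2$, we also have $E[\Theta 1_{G^c}]\le\sqrt2$.

On $G$, item 1 and Proposition 3 show by induction that $Q\ge Q^*$ at all times. In particular $0\le e\le1$.

*Step 2: reduction to errors inside $K$.* Within a trial, write $\tau=\tau_K$, and let $W_i$ be the function $W$ on arrival at $s_i$. The backup precedes the outcome, so $W_{i+1}$ is determined before the $i$th outcome. For $i<\tau$, define
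$$c_i=\big(W_i(s_i)-P_{x_i}(r+W_{i+1})\big)^+\in[0,1].$$
At an escape, $W_\tau(s_\tau)\le h_K(s_\tau)$. This is immediate if $s_\tau\notin S_K$, and otherwise $W_\tau(s_\tau)=Q(x_\tau)\le h(x_\tau)$. Telescoping, conditionally on earlier trials, shows that at the start of trial $k$
$$V(s_0)\le W_0(s_0)\le J_K(\pi_k)+E\sum_{i<\tau}c_i.$$

From now on, an unmarked sum runs over the steps $i<\tau$ of all $T$ trials. Let $\Delta=1+E\sum c_i$, and let $q$ be the expected number of trials that escape. Apply Proposition 1 to each trial with $U=\max\{V(s_0),v^*\}$. On $G$ we have $U=V(s_0)$, and $T\Pr(G^c)\le1$. Therefore
$$E[\text{regret}]\le\Delta+q\le\frac{2(\Delta+\eta T)}{\lambda}.\tag{2}$$

*Step 3: the error of one step.* Let $d_i$ be the decrease of $Q(x_i)$ at step $i$. Then $\sum d_i\le N$. At most $N$ steps in the sum try a pair for the first time. Consider any other step, and write $x=x_i$.

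Before the backup, $V\le W_{i+1}+d_i$. Adding a constant to $f$ adds the same constant to $B_xf$. So Equation 1 and Proposition 3 give
$$W_i(s_i)\le2d_i+B_x(r+W_{i+1}).$$
Write $r+W_{i+1}=f^*+e$. On $G$, apply item 3 to the cells of positive probability and center $e$ at $P_xe$. With the Cauchy–Schwarz inequality this yields
$$(\hat P_x-P_x)e\le\sqrt{b\alpha\mathrm{Var}_xe}+b\alpha,\qquad \widehat{\mathrm{Var}}_xe\le2\mathrm{Var}_xe+2b\alpha.$$
Standard deviation is subadditive. Together with item 2, we obtain on $G$
$$c_i\le2d_i+O\Big(\sqrt{\alpha\mathrm{Var}_xf^*}+\sqrt{b\alpha\mathrm{Var}_xe}+b\alpha\Big).\tag{3}$$
The values of $\alpha$ at these steps form at most $N$ harmonic series, so on $G$ they sum to $O(NL^2)$.

*Step 4: the variances.* If $\varphi(s_{i+1})>0$, the trial escapes at step $i+1$. Hence $E\sum P_{x_i}\varphi\le q\le T$.

Apply Proposition 2 to $V^*(s_i)$. Its expected decrements $V^*(s_i)-P_{x_i}V^*$ are nonnegative and total at most 1 per trial in expectation. This gives $E\sum\mathrm{Var}_{x_i}V^*\le3T$. Since $\mathrm{Var}_xf^*\le3(P_xr+\mathrm{Var}_xV^*+P_x\varphi)$,
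$$E\sum\mathrm{Var}_{x_i}f^*\le15T.$$

Next let $Y_i=(W_i-V^*)^+(s_i)$. Because $V^*(s_i)\ge P_{x_i}(r+V^*)$, we have $Y_i\le c_i+E_iY_{i+1}$. Also $Y_\tau=0$ unless the trial escapes. Proposition 2 gives $E\sum\mathrm{Var}_iY_{i+1}\le q+2\Delta$. On $G$ we have $e=(W-V^*)^+-\varphi$, so
$$E\Big[1_G\sum\mathrm{Var}_{x_i}e\Big]\le4(\Delta+q).$$

*Step 5: conclusion.* Sum Equation 3 using the Cauchy–Schwarz inequality. Add $N$ for first tries and $\sqrt2$ for $G^c$. The result is
$$\Delta=O\Big(L\sqrt{NT}+L\sqrt{bN(\Delta+q)}+bNL^2\Big).$$
By Equation 2, the middle term, including its constant, is at most $(\Delta+\eta T)/2+O(bNL^2/\lambda)$. Thus $\Delta\le O(L\sqrt{NT}+bNL^2/\lambda)+\eta T$. Substituting into Equation 2 completes the proof. □

#### 5.3.1 Remarks on the Bound

Take $\eta=\lambda\epsilon/8$. The expected regret per trial is then at most $\epsilon$ after
$$\tilde O\Big(\frac{N}{\lambda^2\epsilon^2}+\frac{bN}{\lambda^2\epsilon}\Big)$$
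trials. The trivial certificate $X$ with $\lambda=1$ recovers the usual leading term $\sqrt{SAT}$ for the regret.

The set $\{(s,a):h(s,a)+\lambda>V^*(s)\}$, which is of the kind counted by Strehl et al. (2009), is a $(\lambda,0)$-certificate. Indeed, $V^*$ solves the Bellman equation of the corresponding MDP $M_K^\lambda$. That set has at least $S$ elements, while $N$ can be $O(\ln S)$ even for $h\equiv1$.

### 5.4 OMLE Analysis

For a model $M'$ with distributions $P'_x$, define the squared Hellinger distance
$$D_{M'}^2(x)=\sum_y\Big(\sqrt{P'_x(y)}-\sqrt{P_x(y)}\Big)^2,$$
where $y$ ranges over outcomes. Write $D_k$ for $D_{M_k}$. We begin with the usual likelihood argument.

**Proposition 5** *With probability at least $1-\delta$, for every $k$ we have $U_k\ge v^*$ and*
$$\sum_{j<k}E^{\pi_j}\min\Big\{1,\sum_iD_k^2(x_i)\Big\}\le8\ell.\tag{4}$$
*Here each expectation is over a fresh trial in $M$.*

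**Proof:** Let $\Lambda$ denote log-likelihood, and fix $M'$. The square root of the likelihood ratio of one outcome has mean $1-D_{M'}^2(x)/2$. So
$$\exp\Big(\tfrac12\big(\Lambda(M')-\Lambda(M)+\textstyle\sum D_{M'}^2\big)\Big)$$
is a supermartingale, where the sum is over all timesteps so far. By Ville's inequality and a union bound, with probability $1-\delta/2$ we have $\Lambda(M')-\Lambda(M)+\sum D_{M'}^2\le2\ell$ for all models at all times. Then $M$ is always plausible, and every plausible model has $\sum D^2_{M'}\le4\ell$.

Let $Z_j\in[0,1]$ be the value of $\min\{1,\sum_iD_{M'}^2(x_i)\}$ in trial $j$, and let $\bar Z_j$ be its conditional mean. The conditional mean of $\exp(-Z_j)$ is at most $\exp(-0.63\bar Z_j)$. By Ville's inequality again, with probability $1-\delta/2$ we have $0.63\sum_{j<k}\bar Z_j\le\sum_{j<k}Z_j+\ell$ for all $M'$ and $k$. For $M'=M_k$ the right side is at most $5\ell$. □

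**Proposition 6** *With probability at least $1-\delta$, the following holds for all $\lambda\in(0,1]$, all $\eta\ge0$, and every finite nonempty set $I$ of trials. With $\kappa=\max\{1,\kappa(\lambda,\eta)\}$,*
$$\sum_{k\in I}(v^*-v^{\pi_k})\le\sum_{k\in I}(U_k-v^{\pi_k})\le O\Big(\frac{\ln(2H|I|)\sqrt{\kappa|I|\ell}}{\lambda}\Big)+\frac{\eta|I|}{\lambda}.$$

Taking $I=\{1,\dots,T\}$ bounds the regret. Taking $\eta=\lambda\epsilon/2$ and letting $I$ consist of trials whose policy is not $\epsilon$-optimal shows that there are only $\tilde O(\kappa\ell/(\lambda\epsilon)^2)$ such trials in the learner's whole lifetime.

The proof attaches to each trial a measure recording where its model overestimates. Small width forces these measures to overlap. Equation 4 limits the overlap, because an earlier trial would have exposed the later model.

**Proof:** Work on the event of Proposition 5, and let $w$ attain the width. Let $Q_k$ and $V_k$ be the optimal value functions of $M_k$, so that $0\le Q_k\le h$. Define the overestimate
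$$\xi_k(x)=\big(Q_k(x)-P_x(r+V_k)\big)^+\in[0,1].$$

Let $E_{(k)}$ denote expectation in the following auxiliary experiment. Draw the certificate $K$ that Definition 2 provides for $\pi_k$, and run a fresh trial of $\pi_k$ in $M$. Let $\tau$ be the smaller of $\tau_K$ and the first $i$ with $\sum_{i'<i}\xi_k(x_{i'})\ge1$. Put
$$a_k(x)=\xi_k(x)\,E_{(k)}\#\{i<\tau:x_i=x\}.$$
By the choice of $\tau$ and of $w$,
$$\sum_{i<\tau}\xi_k(x_i)\le2\qquad\text{and}\qquad a_k(x)\le2w(x).\tag{5}$$

*Step 1: the loss of one trial.* Telescoping $V_k$ along the trial gives
$$U_k\le E_{(k)}\Big[\sum_{i<\tau}\big(r_i+\xi_k(x_i)\big)+V_k(s_\tau)\Big].$$
If $\tau=\tau_K$, then $V_k(s_\tau)\le h_K(s_\tau)$. Otherwise $V_k(s_\tau)\le1\le\sum_{i<\tau}\xi_k(x_i)$. Hence $U_k\le E_{(k)}J_K(\pi_k)+2\sum_xa_k(x)$. Averaging Proposition 1 over $K$ yields
$$U_k-v^{\pi_k}\le\frac4\lambda\sum_xa_k(x)+\frac\eta\lambda.\tag{6}$$

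*Step 2: overestimates are detectable.* We claim that
$$\xi_k(x)\,a_k(x)\le72\,w(x)\,D_k^2(x).\tag{7}$$
Let $f=r+V_k$ and $\sigma^2(x)=\mathrm{Var}_xf$. Let $p$ and $p'$ be the outcome distributions of $x$ in $M$ and $M_k$. Multiply the identity
$$p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$$
by $f-P_xf$ and sum over outcomes. This gives $\xi_k\le2D_k\sigma+2D_k^2$ at $x$. Multiplying by $\xi_k$ and using $2D_k\sigma\xi_k\le\xi_k^2/2+2D_k^2\sigma^2$, we get
$$\xi_k^2\le4D_k^2(\sigma^2+\xi_k).\tag{8}$$

Now condition on $K$ and on the trial up to a first visit to $x$ before $\tau$. The remaining reward has mean at most 1, and the remaining overestimates before $\tau$ sum to at most 2. Apply Proposition 2 with $Y_i=V_k(s_i)$ and $c_i=P_{x_i}r+\xi_k(x_i)$. It bounds the expected remaining sum of $\mathrm{Var}_{x_i}V_k$ by 7.

Since $\sigma^2(x_i)\le2P_{x_i}r+2\mathrm{Var}_{x_i}V_k$, the expected remaining sum of $\sigma^2+\xi_k$ is at most 18. Such a first visit has probability at most $w(x)$, so
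$$\big(\sigma^2(x)+\xi_k(x)\big)\,E_{(k)}\#\{i<\tau:x_i=x\}\le18\,w(x).$$
With Equation 8, this proves Equation 7.

*Step 3: overlaps are small.* Fix a scale $\theta\in\{1,\frac12,\frac14,\dots\}$. Let $a_k^\theta$ equal $a_k$ where $\theta/2<\xi_k\le\theta$, and zero elsewhere. Define
$$\Gamma_{jk}=\sum_x\frac{a_j^\theta(x)a_k^\theta(x)}{w(x)}
=E_{(j)}\sum_{i<\tau}1\{\theta/2<\xi_j(x_i)\le\theta\}\;\xi_j(x_i)\,\frac{a_k^\theta(x_i)}{w(x_i)}.$$
Pairs with $w(x)=0$ are omitted, since every $a_k$ vanishes on them.

By Equation 5, the sum inside the expectation is at most 4. In each of its nonzero terms $\xi_j(x_i)\le2\xi_k(x_i)$, so by Equation 7 the sum is also at most $144\sum_iD_k^2(x_i)$. Thus $\Gamma_{kk}\le4$, and Equation 4 gives
$$\sum_{j<k}\Gamma_{jk}\le144\cdot8\ell.$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_{k\in I}\sum_xa_k^\theta(x)\Big)^2\le\Big(\sum_xw(x)\Big)\sum_{j,k\in I}\Gamma_{jk}=O(\kappa|I|\ell).$$

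Pairs with $\xi_k\le1/(H|I|)$ contribute at most 1 to $\sum_{k\in I}\sum_xa_k(x)$, because a trial has mean length at most $H$. The other pairs fall into $O(\ln(2H|I|))$ scales. Summing over scales and applying Equation 6 completes the proof. □

### 5.5 Lower Bounds

#### 5.5.1 A Lower Bound for Every MDP

Fix $\lambda$ and $\eta$. Call $Z\subseteq X$ *tempting* if $X\setminus Z$ is not a $(\lambda,\eta)$-certificate. An algorithm that never examines a tempting set cannot rule out a better policy hidden there. We show that any weighting that covers the tempting sets bounds the width.

The argument is adapted from the existence proofs for stable lotteries in committee selection (Cheng et al., 2019; Jiang et al., 2020). Trials play the role of voters, each ranking pairs by the time of first visit.

**Proposition 7** *Let $u:X\to[0,\infty)$ satisfy $u(Z):=\sum_{x\in Z}u(x)\ge1$ for every tempting $Z$. Then $\kappa(\lambda,\eta)\le4u(X)$.*

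**Proof:** We show that $w=4u$ satisfies Definition 2. Fix $\pi$, and let $p_Z(x)$ be the probability that $x_i=x$ for some $i<\tau_{X\setminus Z}$. It suffices to find a distribution over sets $Z$ with $u(Z)<1$ under which $Ep_Z(x)\le4u(x)$ for all $x$. By the minimax theorem, it is enough to find for each $\mu:X\to[0,\infty)$ a single set with
$$u(Z)<1\qquad\text{and}\qquad\sum_x\mu(x)p_Z(x)\le4\sum_x\mu(x)u(x).$$

If $\sum_x\mu(x)u(x)=0$, take $Z$ to be the support of $\mu$. Otherwise scale $\mu$ so that this sum is $1/2$. Put each $x$ into $Z$ independently with probability $1-\exp(-\mu(x))$. Then $Eu(Z)\le1/2$, so $u(Z)<1$ with probability at least $1/2$.

Fix a trial, and list its distinct pairs $z_1,z_2,\dots$ in order of first visit. The expected $\mu$-weight of the pairs visited strictly before $Z$ is
$$\sum_j\mu(z_j)\exp\big(-\mu(z_1)-\dots-\mu(z_j)\big)\le\int_0^\infty\exp(-t)\,dt=1.$$
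Averaging over trials gives $E\sum_x\mu(x)p_Z(x)\le1$. Conditioned on $u(Z)<1$, this expectation is at most $2=4\sum_x\mu(x)u(x)$. Some $Z$ therefore has both properties. □

A learner designed for one particular MDP can play its optimal policy from the start. A lower bound that holds on every MDP must therefore ask the learner to know when it has succeeded.

**Definition 3** *An **$\epsilon$-estimator** for a class $\mathcal F$ is an algorithm that may stop and output a number. The output is correct if it is within $\epsilon$ of the optimal start value. On every member of $\mathcal F$, the probability of an incorrect output must be at most $1/4$. The estimator's **cost** on $M$ is the least $q$ such that, with probability at least $2/3$, it gives a correct output within $q$ timesteps.*

**Proposition 8** *Let $\epsilon\in(0,1)$.*

*(a) Every finite class $\mathcal F$ has an $\epsilon$-estimator whose cost on each member is, for every $\lambda\in(0,1]$,*
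$$\tilde O\Big(\frac{H\max\{1,\kappa(\lambda,\lambda\epsilon/8)\}\ln(2|\mathcal F|)}{\lambda^2\epsilon^2}\Big),$$
*where the width is that of the member in question.*

*(b) Let $M$ be any MDP with heuristic $h$, and let $\kappa=\kappa(0,2\epsilon)$. There is a class that contains $M$ and has at most $1+\lceil\kappa\ln(2SA)\rceil$ members, for which every $\epsilon$-estimator has cost at least $\kappa/20$ on $M$. This holds even if, at each timestep, the estimator may choose any pair $x$ and read all of $P_x$.*

**Proof:** (a) Run OMLE with $\delta=1/16$. Let $T_0=\lceil1536/\epsilon^2\rceil$. After $T=T_0,2T_0,4T_0,\dots$ trials, compare the average $\bar U$ of the $U_k$ with the average observed return $\bar R$. Stop and output $\bar U$ if $\bar U-\bar R\le\epsilon/2$.

Rewards and expected future returns are at most 1, so each return has conditional second moment at most 3. By Chebyshev's inequality, $\bar R$ is within $\epsilon/4$ of the average $\bar v$ of the $v^{\pi_k}$ at all checkpoints, except with probability $96/(T_0\epsilon^2)\le1/16$.

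Suppose this event and that of Proposition 5 both hold. Then $\bar R-\epsilon/4\le\bar v\le v^*\le\bar U$, so any output is correct. The algorithm stops at any checkpoint with $\bar U-\bar v\le\epsilon/4$. By Proposition 6 with $\eta=\lambda\epsilon/8$, this happens within $T_1=\tilde O(\max\{1,\kappa(\lambda,\eta)\}\,\ell/(\lambda\epsilon)^2)$ trials. With probability at least $7/8$, those trials take at most $8HT_1$ timesteps.

(b) Assume $\kappa>0$, and use tempting sets with parameters $(0,2\epsilon)$. The set $X$ is tempting and the empty set is not. Consider the linear program that minimizes $u(X)$ subject to the hypothesis of Proposition 7. It is the program behind randomized certificate complexity (Aaronson, 2008), and its value is at least $\kappa/4$. By duality, there is a distribution over tempting sets under which each pair is included with probability at most $4/\kappa$.

Draw $m=\lceil\kappa\ln(2SA)\rceil$ sets from this distribution. By the Chernoff bound, a given pair lies in more than $8m/\kappa$ of them with probability at most $\exp(-4m/(3\kappa))<1/(SA)$. So we can fix $Z_1,\dots,Z_m$ such that no pair does.

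Let the class consist of $M$ and the MDPs $M^0_{X\setminus Z_j}$. The function $h$ is a heuristic for each of them. The $j$th differs from $M$ only on $Z_j$, and its optimal start value exceeds $v^*+2\epsilon$.

Suppose an estimator has cost $q$ on $M$. Its first $q$ timesteps touch at most $8qm/\kappa$ of the sets. Hence some $Z_j$ is touched with probability at most $8q/\kappa$. Until $Z_j$ is touched, the estimator behaves identically on $M$ and on $M^0_{X\setminus Z_j}$. An output that is correct for the first is incorrect for the second. Therefore $2/3-8q/\kappa\le1/4$, which gives $q\ge\kappa/20$. □

The class in (b) has $\ln|\mathcal F|=O(\ln(2+\kappa)+\ln\ln(3SA))$, so its size does not explain the difficulty. Any bound of the form "a structural parameter of $(M,h)$ times $\ln|\mathcal F|$" that holds for all classes must have a parameter at least $\kappa(0,2\epsilon)$, up to these logarithms. Particular classes, such as linear ones, can of course be easier.

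#### 5.5.2 Optimality of the Rates

**Proposition 9** *Let $\gamma\ge1/2$ and $\lambda\in(0,1]$. Let $n\ge16$, $m\ge1$ and $T$ be integers with $n/\lambda^2\le T/(2m)\le\lambda^2n^3$. There is a class of $n^{2m}$ MDPs with heuristic $h\equiv1$, each having $N(\lambda,0)\le4mn$ and $\kappa(\lambda,0)\le4n$, such that every learner has expected regret at least $\sqrt{mnT}/(46\lambda)$ on some member. If $m=1$, each pair has at most three next states.*

**Proof:** Let $T'=T/(2m)$ and $p=\sqrt{n/T'}/(8\lambda)$, so that $p\le1/8$. There are $n$ actions. Unspecified rewards are zero, and unspecified probability goes to $\bot$. From $s_0$, every action enters each of $m$ gadgets with probability $1/(2m)$.

A gadget has an entry state, a state $g$, states $z_1,\dots,z_n$, and a hidden parameter $(i^*,a^*)\in\{1,\dots,n\}^2$.

- At the entry state, action $i$ leads to $z_i$ with probability $p$, and to $g$ with probability $1/4+\lambda p\,1\{i=i^*\}$.
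- Every action at $g$ pays 1.
- The pair $(z_{i^*},a^*)$ pays 1.

The entry state has optimal value $1/4+\lambda p+p$. Let $K$ contain all pairs at $s_0$ and, in each gadget, all pairs at the entry state, at $g$ and at $z_{i^*}$. In $M_K^\lambda$, an action $i\ne i^*$ is worth $1/4+p(1+\lambda)$, which is the same value. So $K$ is a $(\lambda,0)$-certificate with at most $4mn$ pairs. Weight 1 on the pairs at $s_0$ and weight $1/m$ on the rest of $K$ show that $\kappa(\lambda,0)\le4n$.

Draw the hidden parameters independently and uniformly. Consider one gadget, and condition on the parameters of the others. Let $\Pr_{i,a}$ be the law of the interaction when its parameter is $(i,a)$. Let $\Pr_i$ be the law when the reward at $(z_i,a)$ is removed, and $\Pr_0$ the law when the bias $\lambda p$ is removed as well. Let $F_{i,a}$ be the event that $(z_i,a)$ is ever tried. Then $\Pr_{i,a}(F_{i,a})=\Pr_i(F_{i,a})$.

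Let $T_i$ count the uses of action $i$ at the entry state, so that $\sum_iE_0T_i=T'$. Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(\Pr_0\|\Pr_i)\le6\lambda^2p^2E_0T_i$. The states $z_i$ receive $pT'$ visits in expectation, so $\sum_{i,a}\Pr_0(F_{i,a})\le pT'$. By the inequalities of Pinsker and Jensen,
$$\frac1{n^2}\sum_{i,a}\Pr\nolimits_{i,a}(F_{i,a})\le\frac{pT'}{n^2}+\lambda p\sqrt{\frac{3T'}{n}}\le\frac{1+\sqrt3}{8}<\frac12.$$

After the paying pair is first tried, it is tried at most $pT'$ more times in expectation. The learner thus earns at most $(1+pT')/2$ from it on average, while an optimal policy earns $pT'$. The learner cannot earn more than an optimal policy at $g$. Since $pT'\ge n/8\ge2$, the gadget contributes regret at least $pT'/4$. Summing over gadgets gives $mpT'/4\ge\sqrt{mnT}/(46\lambda)$. □

With $m=1$, this matches Proposition 4 up to logarithms throughout the stated range, where the second term of that bound is dominated by the first. For general $m$ we have $\ln|\mathcal F|=2m\ln n$, so it matches Proposition 6 jointly in $\kappa$, $T$, $\lambda$ and $\ln|\mathcal F|$. The range covers per-trial regret from a constant down to order $1/(\lambda^2n)$, and so every small fixed accuracy once the problem is large. We do not claim that the factor $1/\lambda$ is necessary beyond this range.

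## 6 Examples

The first example separates the measures. There are two actions and $h\equiv1$. With probability $\gamma$, the start state leads to the root of one of $m$ complete binary trees of depth $n$, chosen uniformly. Assume $\gamma^{n+1}\ge0.9$.

Each tree has one marked path from root to leaf. At an inner node, an action moves to the corresponding child with probability $\gamma$ if the node is marked and $3\gamma/4$ if it is not. Otherwise the trial ends. Actions at leaves end the trial, and the only reward is 1 at a marked leaf.

Let $K$ contain the pairs at $s_0$, at marked nodes, and at their children, and take $\lambda=1/5$. A policy that escapes from a tree must pass an unmarked inner node. In $M_K^\lambda$ it earns at most $\frac34\cdot\frac65=0.9\le\gamma^n$ from the root. So $K$ is a $(1/5,0)$-certificate. Every such certificate must contain a pair from each tree. Counting the leaves below the unmarked child of each root bounds $C_{\rm cov}$. Altogether,
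$$\kappa(1/5,0)\le4n+4,\qquad N(1/5,0)\ge m,\qquad C_{\rm cov}\ge0.9\,(3/2)^{n-1}.$$
For $m=2^n$, width is exponentially smaller than both other measures. For $m=1$ we have $N\le4n+4$, so RTDP-MVP has regret $\tilde O(\sqrt{nT})$ on an MDP with more than $2^n$ states. A one-step lookahead on the heuristic discards none of these states.

The second example shows that some margin is essential. Take a single tree of depth $n$ rooted at $s_0$, in which every move succeeds with probability $\gamma$ and one leaf pays 1. Assume $\gamma^n\ge0.9$. Let $h=\gamma^j$ at nodes $j$ levels above the leaves. The heuristic is exact at $s_0$, so $N(0,0)=\kappa(0,0)=0$.

If the paying leaf is chosen uniformly, any learner finds it within $T\le2^{n-1}$ trials with probability at most $1/2$. Its expected regret is then at least $0.4T$, although $\ln|\mathcal F|=n\ln2$. Hence Propositions 4 and 6 have no analogue at margin zero.

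## 7 Conclusion

An optimistic model-based learner needs only enough experience to pay for a certificate of the optimal value. A tabular learner pays for the certificate's size and needs just one backup per step. A learner with an arbitrary finite model class pays for its width, and on every MDP some small class makes the width at margin zero unavoidable. We leave open whether the guarantee in terms of width can be achieved by a learner whose computation is also incremental.
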